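# A SHORT CONVERGENCE PROOF FOR SUBSET SELECTION SEARCH APPLIED TO BINOMIAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The long run behavior of the sequential subset selection elitist genetic algorithm of Zheng and Allen (2007) is considered. Their convergence theorem is proved by summing a single inequality. The assumptions are theirs: a finite solution space, a nonempty elitist subset, random immigrants that can hit the optimum, summable indifference parameters, and confidence levels with a positive product. The conclusion is stronger than theirs: with probability one, the elitist subset contains a global optimum from some iteration onward. A short self-contained proof is also given for the guarantee of their binomial selection procedure, assuming independent trials with success probabilities strictly between zero and one.

## 1 INTRODUCTION

When an objective function can only be estimated by simulation, a search method may find the best solution and then discard it by mistake. Zheng and Allen (2007) control such mistakes by running a subset selection procedure in every generation of a genetic algorithm. They call the method the sequential subset selection elitist genetic algorithm (SSSEGA). Their main theorem states that, in the long run, it holds a solution within $\Delta$ of the optimum with probability greater than $P^*$. This paper gives a simpler proof of that theorem.

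### 1.1 Convergence of Random Search

Without noise, an elitist method never loses an optimum. If each iteration finds one with probability at least $\rho$, the probability of still lacking one shrinks by the factor $1-\rho$ per iteration. This argument is classical (e.g., Solis and Wets 1981, Rudolph 1996). Zheng and Allen, building on Rudolph (1996) and Ittiwattana (2002), treat noise by an induction on the multistep transition probabilities of a Markov chain.

For other noisy search methods, the usual tool is a sample path argument. Sriver and Chrissis (2004) use summable error probabilities to show that pattern search makes only finitely many incorrect selections. Zhou and Jiang (2026) and Zhou and Spall (2026) combine both Borel–Cantelli lemmas to analyze blind random search. Conditions that balance the chance of losing an optimum against the chance of finding one also appear in the theory of non-elitist algorithms (e.g., He and Yu 2001).

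### 1.2 Selection Among Binomial Systems

For binomial outputs, Zheng and Allen select subsets with a generalization of the procedure of Levin and Robbins (1981). Leu and Levin (2008) bound the probability that this procedure selects exactly the best subset, and Levin and Leu (2016) treat more general selection events. The device used in Section 3, comparing the likelihoods of two outcomes that differ by a relabeling of the systems, comes from this line of work. The descriptions of that device and of Sriver and Chrissis (2004), He and Yu (2001), and Levin and Leu (2016) are from memory. No proof below relies on any cited result.

### 1.3 The Proposed Argument

We follow one number, the probability that the elitist subset contains no optimum. It satisfies the classical noise-free inequality with one added error term, and that inequality telescopes. Neither the form of the inequality nor the summation is new as a technique. The contribution is to show that together they prove the whole theorem.

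Section 2 describes the algorithm and proves the convergence theorem. Section 3 proves the selection guarantee for binomial outputs. Section 4 compares the proofs with the alternatives, and Section 5 concludes.

## 2 THE ALGORITHM AND ITS CONVERGENCE

### 2.1 The Method

The problem is to maximize a real function $f$ on a finite set $S$. A value is *within* $\delta$ of another if it falls short of it by at most $\delta$. Fix $\Delta>0$ and $0<P^*<1$, and choose $\delta_t>0$ and $0<P_t<1$ such that

$$\prod_{t=0}^{\infty}P_t=P^*, \tag{1}$$

$$\sum_{t=0}^{\infty}\delta_t=\Delta. \tag{2}$$

Zheng and Allen also prescribe the forms $\delta_t=\Delta(1-s)s^t$ and $P_t=1-u/(t+o)^{1+\varepsilon}$. These forms are not needed here.

A generation is a list of $N$ solutions, and the first generation is arbitrary. Iteration $t=1,2,\ldots$ builds generation $t+1$ from three parts.

**Subset Selection:** Choose a subset $B_t$ of $b$ members of generation $t$ and copy it. The selection *errs* if no member of $B_t$ is within $\delta_t$ of the best value in generation $t$. It is required to err with probability at most $1-P_t$.

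**In-Fill:** Add $c$ solutions by crossover or any other rule.

**Immigration:** Add $N-c-b$ solutions drawn at random, independently of the earlier steps. Each is optimal with a fixed probability $\rho>0$. For the uniform sampling of Zheng and Allen, $\rho\ge 1/|S|$.

Nothing else is assumed about the simulation outputs.

### 2.2 Convergence Theorem

The final assertion below is Theorem 1 of Zheng and Allen, with "in the long run" understood as in their Lemma 2.

**Theorem 1** *In the setting of Section 2.1, suppose that $b>0$, $N-c-b>0$, and (1) and (2) hold. Then the expected number of iterations at which $B_t$ contains no global optimum is finite. Hence, with probability one, $B_t$ contains a global optimum for all large $t$. In particular, the probability that generation $t$ contains a solution within $\Delta$ of the optimum has a limit greater than $P^*$, namely $1$.*

*Proof.* Let $q_t$ be the probability that $B_t$ contains no optimum. Since $S$ is finite and $\delta_t\to0$, there is a $t_0\ge 1$ such that, for $t>t_0$, only optimal solutions are within $\delta_t$ of the optimum.

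Let $t\ge t_0$. If $B_{t+1}$ contains no optimum, then either selection $t+1$ erred or generation $t+1$ contains no optimum. The second case requires two independent events: $B_t$ contains no optimum, and the first immigrant is not optimal. Therefore

$$q_{t+1}\le(1-\rho)\,q_t+(1-P_{t+1}). \tag{3}$$

As $1-x\le-\log x$, this gives $\rho q_t\le q_t-q_{t+1}-\log P_{t+1}$. Summing over $t$ and using (1),

$$\rho\sum_{t\ge t_0}q_t\le 1+\log\frac1{P^*}. \tag{4}$$

So $\sum_t q_t$, which is the expected number in the statement, is finite. A count with finite expectation is finite with probability one. Also $q_t\to0$, and generation $t$ contains $B_t$. $\square$

The same summation covers the more abstract setting of Lemmas 1 and 2 of Zheng and Allen, where the target set and the chance of entering it vary with $t$. This extension is not needed for Theorem 1. Let $G_t$ be any events satisfying

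$$P(G_{t+1}\mid G_t)\ge P_{t+1},\qquad P(G_{t+1}\mid G_t^c)\ge\rho_t\ge 0,\qquad \sum_t\rho_t=\infty,$$

with $P_t$ as in (1). (Their Lemma 2 uses the divergence when it sets $\prod(1-\rho_t)$ to zero.) Then $q_t=P(G_t^c)$ satisfies (3) with $\rho_t$ in place of $\rho$. Summing gives $\sum\rho_tq_t<\infty$, so $\liminf q_t=0$. By considering the first failure,

$$P(G_t\text{ fails for some }t\ge n)\le q_n+\sum_{t>n}(1-P_t).$$

The left side is nonincreasing in $n$, so it tends to zero. Thus, with probability one, $G_t$ holds for all large $t$. Neither a finite space nor the Markov property is used.

## 3 APPLICATION TO BINOMIAL OUTPUTS

Theorem 1 takes the selection guarantee as a hypothesis. In this section we prove that guarantee for the binomial procedure of Zheng and Allen, which is their Theorem 2.

### 3.1 The Generalized Levin-Robbins (GLR) Procedure

There are $m$ systems with success probabilities $p_1,\ldots,p_m$, labeled so that $p_1$ is the largest. All trials are independent. System $i$ is *acceptable* if $p_i\ge p_1-\delta$. Write $Y_i$ for its accumulated successes and $Y_{(1)}\ge\cdots\ge Y_{(m)}$ for the ordered totals. Fix $1\le b<m$ and an integer $r\ge1$.

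**Repeat** Run a round consisting of one trial of every system.

**Until** $Y_{(b)}-Y_{(b+1)}=r$.

**On Termination** Select the $b$ systems with the largest totals.

**Theorem 2** *Suppose that $\delta$, $P$, and all the $p_i$ lie in $(0,1)$, and that the positive integer $r$ satisfies*

$$r\ge\frac{\log\left[\left(\frac mb-1\right)\frac{P}{1-P}\right]}{\log\theta},\qquad\text{where }\theta=\left(\frac{1+\delta}{1-\delta}\right)^2. \tag{5}$$

*Then GLR terminates with probability one, and its selection contains an acceptable system with probability greater than $P$.*

Zheng and Allen take $r$ to be the ceiling of the right side of (5). If that ceiling is not positive, we take $r=1$.

*Proof.* The gap $Y_{(b)}-Y_{(b+1)}$ starts at zero and moves by at most one per round, so it cannot skip $r$. Termination is forced if, for the next $r$ rounds, $b$ current leaders all succeed and the other systems all fail. Whatever the past, this has probability at least $\prod_i\min(p_i,1-p_i)^r>0$. So GLR terminates with probability one.

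Put $w_i=p_i/(1-p_i)$. If $j$ is unacceptable, then $d=p_1-p_j>\delta$. The numbers $p_j$ and $1-p_1$ have sum $1-d$, so their product is at most $(1-d)^2/4$. Hence

$$\frac{w_1}{w_j}=1+\frac{d}{p_j(1-p_1)}\ge\left(\frac{1+d}{1-d}\right)^2>\theta. \tag{6}$$

Call the table of all outcomes up to termination a *record*. A record with $n$ rounds has probability $\prod_i(1-p_i)^nw_i^{Y_i}$. Let $\pi(B)$ be the probability of selecting the set $B$. Call $B$ *bad* if it has no acceptable member, and let $F$ be the probability of selecting a bad set. We may assume $F>0$.

Fix a bad set $B$ and $j\in B$, and note that $1\notin B$. In a record selecting $B$, exchange the outcomes of systems $1$ and $j$. The ordered totals are unchanged in every round, so the result is a record selecting $C=(B\setminus\{j\})\cup\{1\}$. This map is one-to-one, and it multiplies probabilities by $(w_1/w_j)^{Y_j-Y_1}$. Since $Y_j-Y_1\ge r$ in the original record, (6) gives

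$$\theta^r\pi(B)\le\pi(C), \tag{7}$$

with strict inequality if $\pi(B)>0$.

Sum (7) over all pairs $(B,j)$. Each bad $B$ occurs $b$ times. Each $C$ occurs at most $m-b$ times, since $j\notin C$ and the pair $(C,j)$ determines $B$. No $C$ is bad, so

$$b\,\theta^rF<(m-b)(1-F).$$

By (5), $b\theta^r\ge(m-b)P/(1-P)$. Thus $PF<(1-P)(1-F)$, which says that $F<1-P$. $\square$

Some restriction on the $p_i$ is necessary for termination, because GLR never stops if they all equal one. The bound $F<1-P$ on stopping with a bad set holds for all $p_i\in[0,1]$. Indeed, a record of positive probability with $Y_j>Y_1$ forces $p_j>0$ and $p_1<1$, so the exchange applies as before.

### 3.2 SSSEGA for Binomial Populations

Suppose that each $f(x)$ is a success probability in $(0,1)$, evaluated by fresh independent trials, and that each $\delta_t<1$. At iteration $t$, apply GLR to the $m=N$ members of the generation with $\delta=\delta_t$ and $P=P_t$, treating repeated solutions as separate systems. By Theorem 2, each iteration terminates with probability one and errs with probability less than $1-P_t$. Theorem 1 therefore applies.

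In the application of Zheng and Allen, $S$ is the finite set of supersaturated designs of a given size and $f$ is the coverage probability. Under the conditions just stated, the elitist subset almost surely contains a design of maximum coverage probability from some iteration onward.

## 4 COMPARISONS OF PROOFS

We know of no proof of the convergence theorem for SSSEGA other than that of Zheng and Allen and the thesis on which they base it. The shortest alternative suggested by the literature is to adapt the sample path argument of Section 1.1. One would show that selection errors eventually cease, that optimal immigrants arrive infinitely often, and that an optimum arriving sufficiently late is never lost. Table 1 compares the three routes.

Table 1: Ingredients and conclusions of the convergence proofs.

| Route | Object followed | Tools | Conclusion |
|---|---|---|---|
| Zheng and Allen | Multistep transitions into a moving target set | Markov property, induction, two lemmas | Within $\Delta$, with limiting probability at least $P^*$ |
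| Sample path argument, adapted | The whole trajectory | Both Borel–Cantelli lemmas, a random time of last error | Eventually optimal, with probability one |
| Section 2.2 | One probability $q_t$ | One union bound, one telescoping sum | Eventually optimal, with probability one, and the explicit bound (4) |

The proof of Theorem 2 needs no least favorable configuration. It also avoids an invalid step in the original derivation, which applies the bound

$$\pi(B)\ge\frac{\prod_{i\in B}w_i^r}{\sum_{|C|=b}\prod_{i\in C}w_i^r}$$

to every $B$ containing system 1. To see that this can fail, take $m=3$, $b=2$, and $p_1=p_2>p_3$. Exchanging systems 1 and 3 gives $\pi(\{1,2\})>(w_1/w_3)^r\pi(\{2,3\})$. The inequality is strict because $Y_3-Y_1>r$ on some records selecting $\{2,3\}$. By symmetry $\pi(\{1,3\})=\pi(\{2,3\})$, and the three probabilities sum to one. So $\pi(\{1,3\})<w_3^r/(w_1^r+2w_3^r)$, which is the claimed lower bound for that set. Theorem 2 shows that the guarantee itself is nevertheless correct.

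## 5 CONCLUSIONS

On a finite solution space, the convergence theorem for SSSEGA follows from summing inequality (3). Under the original conditions, the same sum yields exact optimality with probability one. For independent binomial systems with success probabilities in $(0,1)$, the required selection guarantee follows from exchanging two systems and counting.

Two matters are not addressed. Zheng and Allen conjecture that a variant of GLR with elimination has the same guarantee, and we do not prove this. Their experiments also cap the number of rounds in each selection, and Theorem 2 does not cover a capped procedure.
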